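# On the Optimal Oracle Complexities of Projection-Free Methods When the Linear Operator Is Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min_y f(Ay)+g(y)$, where $f$ is convex and Hölder smooth with exponent $\nu$, and $g$ has a linear minimization oracle (LMO). Recent splitting methods solve it with $O(\varepsilon^{-2/(1+\nu)})$ LMO calls, but they need the operator $A$. The Frank-Wolfe method needs only a first-order oracle (FO) of $f\circ A$, and it makes $O(\varepsilon^{-1/\nu})$ calls. We determine what can be achieved when $A$ is hidden. Suppose that the singular values of $A$ lie at total logarithmic distance at most $\Omega\ge1$ from an interval $[1,\kappa]$. For every $\nu\in(0,1]$ and in high dimension, the optimal LMO and FO complexities are of order

$$\min\Big\{\kappa^2\Omega^{\frac{1-\nu}{1+\nu}}\varepsilon^{-\frac2{1+\nu}},\ \varepsilon^{-\frac1\nu}\Big\}\qquad\text{and}\qquad \min\Big\{(\kappa^2\Omega)^{\frac{1+\nu}{1+3\nu}}\varepsilon^{-\frac2{1+3\nu}},\ \varepsilon^{-\frac1\nu}\Big\}.$$

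The first terms are attained simultaneously, for all $\nu\in[0,1]$, by a deterministic method that learns a norm through rank-one corrections. The lower bounds hold for all randomized methods.

## 1 Introduction

This paper concerns the problem

$$p^*:=\min_{y\in\mathbb R^n}\ \{p(y):=F(y)+g(y)\},\qquad F(y):=f(Ay).\tag{P}$$

Here $A:\mathbb R^n\to\mathbb R^m$ is linear and injective (see Remark 4.1 for general $A$). The function $f$ is convex, and for some $M>0$ and $\nu\in[0,1]$,

$$f(x)-f(z)-\langle s,x-z\rangle\le \frac{M}{1+\nu}\|x-z\|^{1+\nu},\qquad\forall\,x,z\in\mathbb R^m,\ s\in\partial f(z).\tag{1.1}$$

A norm without subscript is Euclidean, and $\|y\|_G:=\langle y,Gy\rangle^{1/2}$ for $G\succ0$. The function $g$ is proper, closed and convex, a point $y_0\in\operatorname{dom}g$ is given, and we assume the following.

- **(A1)** On input $\lambda\in\mathbb R^n$, an LMO returns a minimizer $y$ of $\langle\lambda,\cdot\rangle+g$, together with $g(y)$.
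- **(A2)** The set $A(\operatorname{dom}g)$ has diameter at most $D$.

For a target gap $\varepsilon$, write $\bar\varepsilon:=\varepsilon/(MD^{1+\nu})$, and assume $\bar\varepsilon\le 1$.

The Frank-Wolfe (FW) method [6] solves (P) in $O(\bar\varepsilon^{-1/\nu})$ iterations when $\nu>0$ [14]. Its FO count was improved for $\nu=1$ by Lan and Zhou [12], and both counts were improved for $\nu<1$ by Ouyang and Squires [15]. Nonsmooth problems were treated in [1, 18]. Zhao [21] then reduced the number of LMO calls to $O(\bar\varepsilon^{-2/(1+\nu)})$ for all $\nu$. Extending a bound of Lan [11], he showed that this is optimal for active-hull methods, whose output is a convex combination of $y_0$ and the LMO answers. In [22] he attained the same count together with the optimal number $O(\bar\varepsilon^{-2/(1+3\nu)})$ of FO calls.

The faster methods use more information than FW does. The method of [21] adds the residual $Ay-x$ to a multiplier, so it works in the norm $\|A\cdot\|$ in which $M$ and $D$ are measured. FW sees only $F$, and it benefits from that norm without knowing it. When only $F$ is available, one can run the methods of [21, 22] in the norm of $\mathbb R^n$. This multiplies their LMO bound by $\operatorname{cond}(A)^2$, even if a single singular value is responsible. Cutting-plane methods [9] avoid that factor, but their cost is polynomial in $n$. We are led to the following question.

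> *How much of the advantage over the FW method survives when $A$ is hidden, and which property of $A$ decides this?*

Let $\sigma_1,\dots,\sigma_n$ be the singular values of $A$. For $\kappa\ge1$, define

$$\Omega_\kappa(A):=\sum_{i=1}^n\ln\max\{1,\ \sigma_i/\kappa,\ 1/\sigma_i\}.$$

Singular values in $[1,\kappa]$ contribute nothing, and each outlier contributes a logarithm. The left endpoint $1$ is a normalization, since the scale of $A$ can be moved into $M$ and $D$. For $\Omega\ge1$, let $\mathcal P(\kappa,\Omega)$ be the class of instances of (P), in all dimensions, with $\Omega_\kappa(A)\le\Omega$.

A *method* knows $n,y_0,M,D,\nu,\kappa$ and $\Omega$, but neither $A$ nor $f$. It makes at most $T$ calls to the LMO. It makes at most $N$ calls to the FO, which returns $F(y)$ and an element of $\partial F(y)$ at any $y\in\mathbb R^n$. It may be randomized, and its queries and its output $\hat y$ are unrestricted. Define

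$$\mathcal E(N,T):=\inf_{\text{methods}}\ \sup_{\mathcal P(\kappa,\Omega)}\ \frac{\mathbb E\,p(\hat y)-p^*}{MD^{1+\nu}}.$$

We write $\lesssim$ for an inequality up to an absolute constant. Put $K:=\min\{N,T\}$ and $L_\nu(k):=\min\{1/\nu,\,1+\ln k\}$, and let

$$U_{\rm FO}:=\kappa^{1+\nu}\,\Omega^{\frac{1+\nu}2}N^{-\frac{1+3\nu}2},\qquad U_{\rm LMO}:=\kappa^{1+\nu}\,\Omega^{\frac{1-\nu}2}T^{-\frac{1+\nu}2},\qquad U:=U_{\rm FO}+U_{\rm LMO}.$$

Our main result (Theorems 2.1 and 3.1) is that for all values of the parameters,

$$\boxed{\ \min\Big\{U,\ \frac{K^{-\nu}}{L_\nu(K)}\Big\}\ \lesssim\ \mathcal E(N,T)\ \lesssim\ \min\{U,\ K^{-\nu}\}.\ }\tag{1.2}$$

Fix $\nu>0$. Since $L_\nu\le1/\nu$, the two sides agree up to a constant. Hence, up to constants, a pair of budgets suffices for accuracy $\varepsilon$ if and only if it suffices for FW or

$$N\ge(\kappa^2\Omega)^{\frac{1+\nu}{1+3\nu}}\,\bar\varepsilon^{-\frac2{1+3\nu}}\qquad\text{and}\qquad T\ge\kappa^2\,\Omega^{\frac{1-\nu}{1+\nu}}\,\bar\varepsilon^{-\frac2{1+\nu}}.\tag{1.3}$$

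For $\nu=0$, both complexities are $\Theta(\kappa^2\Omega\,\bar\varepsilon^{-2})$ provided that $\kappa^2\Omega\le e^{c/\bar\varepsilon}$, where $c>0$ is an absolute constant. We do not match the bounds for $\nu=0$ beyond this range.

The result has three consequences.

1. **Outlying singular values can be learned.** If $r$ of them lie outside $[1,\kappa]$ and the others lie inside, the factor $\operatorname{cond}(A)^2$ drops to $\kappa^2(1+r\ln\operatorname{cond}(A))^{(1-\nu)/(1+\nu)}$, whatever the dimension. The cost of learning multiplies the complexity and cannot be made additive.
2. **The bulk of the spectrum cannot be learned.** No adaptive preconditioning improves the dependence on $\kappa$ in (1.3).
3. **FW is optimal when nothing is known about $A$.** This holds for every $\nu\in(0,1]$ and for each oracle separately, although the problem is Euclidean. The improvements in [12, 15, 21, 22] therefore require information about the norm.

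Several ingredients come from earlier work. The potential that counts our rank-one corrections is, up to a logarithm and scaling, the eccentricity that Dunagan and Harvey [5] used to build preconditioners for linear systems (see also [19]). It is also known as the S-divergence [17]. Our outer loop is the contracting-point scheme of Doikov and Nesterov [4]. Our inner solver combines the splitting of [1, 21], the sliding of [12], the inexact-smoothness viewpoint of [3] and the recentering of [22].

The lower bound uses chains, smoothing and random rotations as in [8, 13, 20]. LMO lower bounds over strongly convex sets appear in [7, 16]. The triangular pattern in our instances also governs best-response algorithms [2], and the fact that it factors cheaply through Hilbert space goes back to [10].

Two things are new. The first is an optimal solver that stays correct in a wrong norm unless it exhibits a vector that repairs the norm. The second is a family of hard instances showing that this way of learning cannot be improved.

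## 2 A Lower Bound

**Theorem 2.1.** *Let $\nu\in[0,1]$, $\kappa,\Omega\ge1$ and $N,T\ge1$. For every method there is an instance in $\mathcal P(\kappa,\Omega)$, of dimension polynomial in $N+T$ and with $g$ an indicator function, on which*

$$\mathbb E\,p(\hat y)-p^*\ \gtrsim\ MD^{1+\nu}\min\{U,\ K^{-\nu}/L_\nu(K)\}.$$

We first build $F$ and $g$ so that every method has a constant gap. We then find an operator $A$ for which the constants in (1.1) and (A2) are small.

We use two chains, one for each term of $U$. Each has integer parameters $k$ and $B$. Put $q:=kB+1$, let $u_1,\dots,u_q\in\mathbb R^n$ be orthonormal, and let $u_0:=0$. For $i\in[q]$ and $l\in[k]$, define

$$\begin{aligned}
&\text{Chain I:}&&B=\lceil T/N\rceil,\quad k=2K,&&v_i=u_i-u_1,&&\zeta_l=u_{(l-1)B+1}+\dots+u_{lB};\\
&\text{Chain II:}&&B=1,\quad k=N+2,&&v_i=-(u_1+\dots+u_{i-1}),&&\zeta_l=u_l-u_{l-1}.
\end{aligned}$$

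In Chain I we have $2T\le kB\le4T$. Let

$$\mathcal T:=\{t\in\mathbb R^k:1=t_1\ge t_2\ge\dots\ge t_k\ge0\},\qquad z(t):=\sum_l t_l\zeta_l.$$

In both chains, $v_1=0$, $\|v_i\|\le\sqrt q$, and $\langle z(t),v_q\rangle=-1$ for all $t\in\mathcal T$.

Put $\xi:=1/(20q^2)$ and $y_0:=0$. Let $g$ be the indicator function of

$$\mathcal Y:=\operatorname{conv}\bigcup_{i=1}^q\{y:\|y-v_i\|\le\xi(q-i)\},$$

and define

$$F(y):=\max\Big\{\langle z(t)+\xi w,y\rangle-\frac1{6k}\Big(\sum_lt_l+\frac{\|t\|^2+\|w\|^2}2\Big)\ :\ t\in\mathcal T,\ \|w\|\le1-\frac1k\sum_lt_l\Big\}.\tag{2.1}$$

The maximizer $(t,w)$ is unique. So $F$ is convex and differentiable, with $\nabla F(y)=z(t)+\xi w$. The LMO picks the smallest $i$ that minimizes $\langle\lambda,v_i\rangle-\xi(q-i)\|\lambda\|$ and returns $v_i-\xi(q-i)\lambda/\|\lambda\|$. It returns $0$ if $\lambda=0$. The small balls and the variable $w$ make both oracles favor the beginning of the chain, even on random queries.

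**Lemma 2.1.** *Let $\tau:=\xi/(2q)$ and $n\ge q+2q(N+T+1)/\tau^2$. If $(u_1,\dots,u_q)$ is a uniformly random orthonormal system, then every method satisfies $\mathbb E[p(\hat y)-p^*]\ge1/4$.*

*Proof.* Call $x\in\mathbb R^n$ *$r$-blind* if $|\langle u_l,x\rangle|\le\tau\|x\|$ for all $l>r$.

Suppose that $\lambda$ is $r$-blind. In both chains, $|\langle\lambda,v_i-v_{r+1}\rangle|\le\xi(i-r-1)\|\lambda\|$ for $i>r+1$. Hence the LMO picks an index $i\le r+1$.

Suppose next that $y$ is $r$-blind. Put $j:=\lceil r/B\rceil$ in Chain I and $j:=r+1$ in Chain II. Then $|\langle\zeta_l,y\rangle|\le2B\tau\|y\|\le\xi\|y\|/k$ for $l>j$. Let $(t,w)$ be the maximizer in (2.1), and let $\sigma:=\sum_{l>j}t_l$. Set the entries $t_l$ with $l>j$ to zero and, if $y\ne0$, add $(\sigma/k)\,y/\|y\|$ to $w$. The new pair is feasible, and the inner product in (2.1) does not decrease. The expression in parentheses changes by at most $-\sigma+\sigma/k\le0$. By uniqueness, $t_l=0$ for all $l>j$.

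Now fix the random seed of the method, and run it against simulated oracles. These keep a counter $r$, initially $1$.

- An LMO call is answered using only the indices $i\le r+1$. Afterwards $r$ increases by one in Chain I and is unchanged in Chain II.
- An FO call is answered by imposing $t_l=0$ for $l>j$ in (2.1), with $j$ as above. Afterwards $r$ becomes $jB$.

At all times, the answers given so far depend only on $u_1,\dots,u_r$. In Chain I, $r\le1+T+(B-1)N\le2T<q$. In Chain II, $r\le N+1<k$.

Draw each $u_l$ only when the counter reaches $l$. Given the past, every undrawn vector is uniform on the unit sphere of a subspace of dimension at least $n-q$. By Markov's inequality, the next query, or the output, fails to be $r$-blind with probability at most $q/((n-q)\tau^2)$. So with probability at least $1/2$, all queries and the output are blind for the current value of $r$. On this event the simulated run coincides with the true run, by induction.

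It remains to bound the gap on this event. We may assume $\hat y\in\mathcal Y$, so that $\|\hat y\|\le2\sqrt q$. Let $\mathbf 1$ be the all-ones vector. In Chain II, $z(\mathbf 1)=u_k$. In Chain I, the vector $z(\mathbf 1)+u_q$ has norm $\sqrt q$ and is orthogonal to every $v_i$, and $\hat y$ is within $\xi q$ of $\operatorname{conv}\{v_i\}$. In both cases,

$$\langle z(\mathbf 1),\hat y\rangle\ge-\xi q^{3/2}-2\tau\sqrt q\ge-0.1.$$

Taking $(t,w)=(\mathbf 1,0)$ in (2.1) gives $F(\hat y)\ge-0.35$. On the other hand, $p^*\le F(v_q)\le-1+\xi\sqrt q\le-0.95$. The gap thus exceeds $1/2$ with probability at least $1/2$. ∎

The next lemma supplies the hidden operator. Put $L:=L_\nu(k)$ and $\alpha:=\nu/(1+\nu)$, so that $\nu\le2\alpha\le1$. Define

$$(d_1,d_2):=\begin{cases}\big(1,\ \ L+\kappa^{-1}\sqrt B\,(k/\Omega)^{1/2-\alpha}\big)&\text{in Chain I},\\[2pt] \big(L+\kappa^{-1}\sqrt{k/\Omega},\ \ 1\big)&\text{in Chain II}.\end{cases}$$

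**Lemma 2.2.** *There is a symmetric matrix $G$, with eigenvalues in $[q^{-2},q]$, such that*

$$\|v_i\|_G\lesssim d_1\quad(i\in[q]),\qquad\|z(t)-z(t')\|_{G^{-1}}\lesssim d_2\|t-t'\|^{2\alpha}\quad(t,t'\in\mathcal T).$$

*Moreover, $\Omega_\kappa(A)\le\Omega$, where $A:=G^{1/2}$ in Chain I and $A:=\kappa G^{1/2}$ in Chain II.*

*Proof.* Let $(Qt)_l:=t_l-t_{l+1}$ on $\mathbb R^k$, with $t_{k+1}:=0$. For $i\in[k]$, put $\vartheta_i:=(2i-1)\pi/(2k+1)$ and

$$\chi_i(l):=\frac{2\cos((l-\frac12)\vartheta_i)}{\sqrt{2k+1}},\qquad\psi_i(l):=\frac{2\sin(l\vartheta_i)}{\sqrt{2k+1}},\qquad\omega_i:=2\sin\frac{\vartheta_i}2\in\Big[\frac{2i}{3k},\frac{\pi i}k\Big].$$

The families $(\chi_i)$ and $(\psi_i)$ are orthonormal discrete cosine and sine bases, with squared entries at most $2/k$. They satisfy $Q\chi_i=\omega_i\psi_i$ and $Q^\top\psi_i=\omega_i\chi_i$. Consequently,

$$\|Qa\|_1\le2\ \Rightarrow\ \langle a,\chi_i\rangle^2\le\frac{18k}{i^2},\qquad\|Q^\top a\|_1\le2\ \Rightarrow\ \langle a,\psi_i\rangle^2\le\frac{18k}{i^2}.\tag{2.2}$$

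Comparison with integrals gives

$$\frac1k\sum_{i=1}^k\Big(\frac ki\Big)^{1-2\alpha}\le\sum_{i=1}^k\frac{(i/k)^\nu}i\le L,\qquad\sum_{i\ge1}\frac{\min\{1,i/\Omega\}^2}{i^2}\le\frac2\Omega,\qquad\sum_{i\le\Omega}\ln\frac\Omega i\le\Omega.\tag{2.3}$$

Fix $t\ne t'$ in $\mathcal T$. Put $c_i:=\langle t-t',\chi_i\rangle$ and $\beta:=\|t-t'\|^2=\sum_ic_i^2\le k$. Since $Qt$ and $Qt'$ are probability vectors, (2.2) gives $c_i^2\le18k/i^2$. We claim that

$$\sum_i(k/i)^{2\alpha-1}c_i^2\le37L\beta^{2\alpha}.\tag{2.4}$$

Let $i_0:=k/\beta\ge1$. The indices $i\le i_0$ contribute at most $\beta^{2\alpha-1}\beta$. The other indices contribute at most $18\beta^{2\alpha}\sum_{i_0<i\le k}(i_0/i)^\nu/i$, and this last sum is at most $\min\{1+\ln k,\,1+1/\nu\}\le2L$. This proves (2.4).

*Chain I.* The vectors $\tilde\chi_i:=B^{-1/2}\sum_l\chi_i(l)\zeta_l$ are orthonormal. Let $G$ be the identity on their orthogonal complement, and let $G\tilde\chi_i=\gamma_i\tilde\chi_i$, where

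$$\gamma_i:=\max\Big\{1,\ \min\big\{\kappa^2\max\{1,\Omega/i\}^2,\ B(k/i)^{1-2\alpha}/L\big\}\Big\}\in[1,q].$$

Since $1\le\sqrt{\gamma_i}\le\kappa\max\{1,\Omega/i\}$, the last inequality in (2.3) gives $\Omega_\kappa(A)\le\Omega$. Since $\langle u_j,\tilde\chi_i\rangle^2\le2/(kB)$, the first inequality gives

$$\|u_j\|_G^2\le1+\frac2{kB}\sum_i(\gamma_i-1)\le3.$$

This bounds $\|v_i\|_G$. Next, $z(t)-z(t')=\sqrt B\sum_ic_i\tilde\chi_i$. By (2.3) and (2.4),

$$\begin{aligned}\|z(t)-z(t')\|_{G^{-1}}^2&\le\frac B{\kappa^2}\sum_i\min\{1,i/\Omega\}^2c_i^2+L\sum_i(k/i)^{2\alpha-1}c_i^2\\&\le\frac B{\kappa^2}\min\Big\{\beta,\frac{36k}\Omega\Big\}+37L^2\beta^{2\alpha}\ \lesssim\ d_2^2\beta^{2\alpha}.\end{aligned}$$

The last step uses $\min\{a,b\}\le a^{2\alpha}b^{1-2\alpha}$.

*Chain II.* Put $\tilde\psi_i:=\sum_l\psi_i(l)u_l$. Let $G$ be the identity on the orthogonal complement of these vectors, and let $G\tilde\psi_i=\gamma_i\tilde\psi_i$, where

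$$\gamma_i:=\min\Big\{1,\ \max\big\{\kappa^{-2}\min\{1,i/\Omega\}^2,\ L(k/i)^{-1-2\alpha}\big\}\Big\}\in[q^{-2},1].$$

Now $\min\{1,i/\Omega\}\le\kappa\sqrt{\gamma_i}\le\kappa$, so again $\Omega_\kappa(A)\le\Omega$. The coordinate vector $a$ of $v_j$ with respect to $u_1,\dots,u_k$ satisfies $\|Q^\top a\|_1\le2$. By (2.2) and (2.3),

$$\|v_j\|_G^2\le\sum_i\frac{18k}{i^2}\gamma_i\le\frac{36k}{\kappa^2\Omega}+18L^2.$$

Finally, $z(t)-z(t')=\sum_i\omega_ic_i\tilde\psi_i$ and $1/\gamma_i\le1+(k/i)^{1+2\alpha}/L$. Using $\|Q(t-t')\|^2\le4\min\{1,\beta\}$ and (2.4), we get

$$\|z(t)-z(t')\|_{G^{-1}}^2\le\|Q(t-t')\|^2+\frac{\pi^2}L\sum_i(k/i)^{2\alpha-1}c_i^2\lesssim\beta^{2\alpha}.\qquad∎$$

*Proof of Theorem 2.1.* Take $G$ and $A$ from Lemma 2.2. The balls in the definition of $\mathcal Y$ have $G$-radius at most $\xi q^{3/2}\le1$. So $\mathcal Y$ has $G$-diameter at most some $D_0\lesssim d_1$.

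Let $(t,w)$ and $(t',w')$ be the maximizers in (2.1) at $y$ and $y'$, and let $s:=\nabla F(y)-\nabla F(y')$. Adding the two optimality conditions gives

$$\|t-t'\|^2+\|w-w'\|^2\le6k\langle s,y-y'\rangle.$$

Also, $\|\xi(w-w')\|_{G^{-1}}\le\xi q\|w-w'\|\le\|w-w'\|^{2\alpha}$, because $\|w-w'\|\le2$. Lemma 2.2 therefore yields

$$\|s\|_{G^{-1}}\lesssim d_2\big(k\|s\|_{G^{-1}}\|y-y'\|_G\big)^\alpha.$$

Rearranging, $\|s\|_{G^{-1}}\le M_0\|y-y'\|_G^\nu$ for some $M_0\lesssim k^\nu d_2^{1+\nu}$.

By integration, (1.1) and (A2) hold for $f:=F\circ A^{-1}$. The constants are $(M_0,D_0)$ in Chain I and $(M_0\kappa^{-1-\nu},\kappa D_0)$ in Chain II, and they do not depend on the vectors $u_l$. Rescale the variable and the objective, keeping $A$ fixed, so that they become $(M,D)$. This multiplies gaps by $MD^{1+\nu}/(M_0D_0^{1+\nu})$. By Lemma 2.1, some fixed choice of the $u_l$ gives

$$\frac{\mathbb E\,p(\hat y)-p^*}{MD^{1+\nu}}\gtrsim\frac1{k^\nu(d_1d_2)^{1+\nu}}.$$

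We have $L^\nu\le2$ and $(1/2-\alpha)(1+\nu)=(1-\nu)/2$. So, up to an absolute constant, the right side is at least

$$\min\{U_{\rm LMO},\,K^{-\nu}/L_\nu(K)\}\ \text{ in Chain I},\qquad\min\{U_{\rm FO},\,N^{-\nu}/L_\nu(N)\}\ \text{ in Chain II}.$$

If $N\le T$, then $K=N$ and the larger of these two bounds proves the theorem. If $T<N$, Chain I suffices. Indeed, either $\Omega\le N$, in which case $U_{\rm FO}\le U_{\rm LMO}$, or $\Omega>T$, in which case $U_{\rm LMO}\ge K^{-\nu}$. ∎

**Remark 2.1.** For $\Omega=1$, all singular values of the hard operator lie in $[1,\kappa]$. So (1.2) also covers the class defined by a condition number alone. For $\kappa=\Omega=1$ we have $A=I$, and the lower bound of [21] extends to randomized first-order methods without the active-hull restriction.

## 3 A Norm-Learning Splitting Method and Its Rate Analysis

### 3.1 The Method

We start with a normalization. Replace each singular value $\sigma_i$ of $A$ by

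$$\sigma_i':=\begin{cases}\sigma_i&\text{if }\sigma_i<1,\\1&\text{if }1\le\sigma_i\le\kappa,\\\sigma_i/\kappa&\text{if }\sigma_i>\kappa.\end{cases}$$

In this section, $G$ denotes the matrix with the eigenvectors of $A^\top A$ and eigenvalues $(\sigma_i')^2$. Then $\|y\|_G\le\|Ay\|\le\kappa\|y\|_G$ and $\sum_i|\ln\sigma_i'|=\Omega_\kappa(A)$. Measure $y$ in units of $D$ and the objective in units of $\kappa^{1+\nu}MD^{1+\nu}$. Then $(\varphi,\bar g)=(F,g)$ satisfies

$$\varphi(x)-\varphi(z)-\langle s,x-z\rangle\le\|x-z\|_G^{1+\nu}\ \ \ (s\in\partial\varphi(z)),\qquad\operatorname{diam}_G(\operatorname{dom}\bar g)\le1.\tag{3.1}$$

All of our subproblems will have the form $\Phi^*:=\min_y\{\Phi(y):=\varphi(y)+\bar g(y)\}$, with convex $\varphi$ and $\bar g$ that satisfy (3.1) for the same unknown $G$.

The method keeps a guess $H\succ0$ for $G$, initially $H=I$, and checks it with two tests.

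- **Point$(y)$**, for $y\in\operatorname{dom}\bar g$. Put $a:=y-y_0$. If $\|a\|_H>3$, the test *fails* and $H^{-1}$ is replaced by $H^{-1}+aa^\top$.
- **Slope$(x,\ell,h)$**, for $x\in\mathbb R^n$, an affine function $\ell\le\varphi$, and $h>0$. Call the FO to get $\varphi(x)$ and $s\in\partial\varphi(x)$, and put
$$a:=\frac{s-\nabla\ell}{2\sqrt{h^{\nu-1}\,(\varphi(x)-\ell(x)+h^{1+\nu})}}.$$
If $\|a\|_{H^{-1}}>3$, the test *fails* and $H$ is replaced by $H+aa^\top$.

Let $\theta_k:=2/(k+1)$ and $W_k:=k(k+1)/2$, so that $W_k\theta_k=k$ and $W_k(1-\theta_k)=W_{k-1}$. Algorithm 1 takes an affine minorant of $\varphi$ and returns a new minorant together with a feasible point. It stops as soon as a test fails, so $H$ is constant during a completed run.

---

**Algorithm 1: One stage of tested splitting**

**Input:** a pair $(\varphi,\bar g)$, an affine function $\ell\le\varphi$, and integers $J,b\ge1$.

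**Set:** $h_1:=J^{-3/2}$, $h_2:=(Jb)^{-1/2}$, $\eta:=144h_1^{\nu-1}$, $\rho:=180h_2^{\nu-1}/(bW_J)$ and $\mathcal B:=\{x:\|x-y_0\|_H\le3\}$.

**Initialize:** $\bar x_0=z_0:=y_0$ and $\lambda_1:=\nabla\ell$.

**For** $k=1,\dots,J$:

1. Call the FO at $(1-\theta_k)\bar x_{k-1}+\theta_kz_{k-1}$, and let $\ell_k$ be the resulting linearization of $\varphi$.
2. For $t\in S_k:=\{(k-1)b+1,\dots,kb\}$, compute
$$\begin{aligned}y_t&\in\arg\min_y\ \langle\lambda_t,y\rangle+\bar g(y),\quad\text{and run Point}(y_t),\\x_t&:=\arg\min_{x\in\mathcal B}\ k\langle\nabla\ell_k-\lambda_t,x\rangle+\tfrac\eta2\|x-z_{k-1}\|_H^2,\\\lambda_{t+1}&:=\lambda_t+\rho kH(y_t-x_t).\end{aligned}$$
3. Set $z_k:=b^{-1}\sum_{t\in S_k}x_t$ and $\bar x_k:=(1-\theta_k)\bar x_{k-1}+\theta_kz_k$. Run Slope$(\bar x_k,\ell_k,h_1)$.

**Finish:** Set $y^+:=(bW_J)^{-1}\sum_k\sum_{t\in S_k}ky_t$ and $\ell^+:=W_J^{-1}\sum_kk\ell_k$. Call the LMO to get $v\in\arg\min(\ell^++\bar g)$. Run Point$(v)$ and Slope$(y^+,\ell,h_2)$.

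**Output:** $(y^+,\ell^+)$.

---

Restarting the whole computation after each failure would multiply the complexity by $\Omega$. To get the smaller powers in (1.3), we divide the work into $R\approx\Omega$ contracted subproblems. A failure then wastes only one of them.

---

**Algorithm 2: Norm-learning method**

**Input:** integers $R,b\ge1$ and a power of two $J\ge1$.

**Initialize:** $H:=I$ and $w_0:=y_0$.

**For** $i=1,\dots,R$:

1. Define $\varphi(y):=\theta_i^{-1-\nu}F((1-\theta_i)w_{i-1}+\theta_iy)$ and $\bar g:=\theta_i^{-\nu}g$.
2. *(An attempt.)* Let $\ell$ be a linearization of $\varphi$ at $y_0$. For $J'=1,2,4,\dots,J$, run Algorithm 1 with input $(\ell,J',b)$ and replace $\ell$ by $\ell^+$. If a test fails, keep the corrected $H$ and start Step 2 again.
3. Set $w_i:=(1-\theta_i)w_{i-1}+\theta_iy^+$, where $y^+$ comes from the last stage.

**Output:** $w_R$.

---

The pair in Step 1 satisfies (3.1), and each call to one of its oracles costs one call to the corresponding oracle of (P). Algorithm 2 is an active-hull method.

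### 3.2 Convergence Rate Analysis of Algorithm 2

We first show that failures are rare.

**Lemma 3.1.** *At most $3\Omega_\kappa(A)$ tests fail during Algorithm 2.*

*Proof.* In a Point test, $\|a\|_G\le1$ by (3.1). In a Slope test, put $e:=\varphi(x)-\ell(x)$. Since $r^{1+\nu}\le h^{\nu-1}r^2+h^{1+\nu}$ for all $r\ge0$, every $d\in\mathbb R^n$ satisfies

$$0\le\varphi(x+d)-\ell(x+d)\le e+\langle s-\nabla\ell,d\rangle+h^{\nu-1}\|d\|_G^2+h^{1+\nu}.$$

Minimizing over $d$ gives $\|a\|_{G^{-1}}\le1$.

Consider the potential

$$\Psi(G,H):=2\ln\det\frac{G+H}2-\ln\det G-\ln\det H.$$

It is nonnegative by the concavity of $\ln\det$. It also satisfies $\Psi(G,H)=\Psi(G^{-1},H^{-1})$, because $G^{-1}+H^{-1}=G^{-1}(G+H)H^{-1}$.

A failed Slope test multiplies $\det H$ by $1+\|a\|_{H^{-1}}^2>10$. It multiplies $\det(G+H)$ by $1+\|a\|^2_{(G+H)^{-1}}\le2$. So $\Psi$ decreases by more than $\ln(10/4)>0.9$. The same argument, applied to $(G^{-1},H^{-1})$, covers a failed Point test. The lemma follows, since initially $\Psi(G,I)=2\sum_i\ln\cosh(\ln\sigma_i')\le2\Omega_\kappa(A)$. ∎

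The guess $H$ may remain far from $G$, and a minimizer of $\Phi$ may lie far outside $\mathcal B$. We therefore bound a duality gap using only quantities that the algorithm has tested. For an affine function $\ell\le\varphi$, define

$$\delta(\ell):=\Phi^*-\min_y\{\ell(y)+\bar g(y)\}\ge0,$$

and let $\epsilon(J,b):=J^{-(1+3\nu)/2}+(Jb)^{-(1+\nu)/2}$.

**Proposition 3.1.** *For any $H\succ0$, if no test fails in Algorithm 1, then*

$$\Delta:=\Phi(y^+)-\Phi^*+\delta(\ell^+)\le\delta(\ell)/9+7300\,\epsilon(J,b).$$

*Proof.* A passed test Slope$(x,\ell',h)$, with $e:=\varphi(x)-\ell'(x)$, states that

$$\|s-\nabla\ell'\|_{H^{-1}}^2\le36h^{\nu-1}(e+h^{1+\nu}).\tag{3.2}$$

If $\ell'$ is a linearization at a point $u$, then convexity, (3.2) and Young's inequality give

$$e\le\langle s-\nabla\ell',x-u\rangle\le\tfrac12(e+h^{1+\nu})+18h^{\nu-1}\|x-u\|_H^2.$$

Hence $e\le36h^{\nu-1}\|x-u\|_H^2+h^{1+\nu}$. Apply this to the test in Step 3, where $x-u=\theta_k(z_k-z_{k-1})$. Since $W_k\theta_k^2\le2$ and $\ell_k\le\varphi$, we obtain

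$$W_k\varphi(\bar x_k)\le W_{k-1}\varphi(\bar x_{k-1})+k\ell_k(z_k)+\tfrac\eta2\|z_k-z_{k-1}\|_H^2+W_kh_1^{1+\nu}.\tag{3.3}$$

From now on, let $s\in\partial\varphi(y^+)$ be the subgradient used in the last test. For $t\in S_k$, we have the identity

$$\begin{aligned}&\ell_k(x_t)-\ell_k(v)+\bar g(y_t)-\bar g(v)+\langle s,y_t-x_t\rangle\\&\qquad=\big[\bar g(y_t)-\bar g(v)+\langle\lambda_t,y_t-v\rangle\big]+\langle\nabla\ell_k-\lambda_t,x_t-v\rangle+\langle s-\lambda_t,y_t-x_t\rangle.\end{aligned}\tag{3.4}$$

The first term on the right is nonpositive by the definition of $y_t$.

For the second term, note that $v\in\mathcal B$, because Point$(v)$ was passed. The optimality of $x_t$ gives

$$k\langle\nabla\ell_k-\lambda_t,x_t-v\rangle\le\tfrac\eta2\big(\|v-z_{k-1}\|_H^2-\|v-x_t\|_H^2-\|x_t-z_{k-1}\|_H^2\big).$$

By Jensen's inequality, the average of the right side over $t\in S_k$ is at most the same expression with $z_k$ in place of $x_t$.

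For the third term, note that $\|y_t-x_t\|_H\le6$. Expanding $\|\lambda_{t+1}-s\|_{H^{-1}}^2$ and telescoping gives

$$\sum_k\sum_{t\in S_k}k\langle s-\lambda_t,y_t-x_t\rangle\le\frac{\|s-\nabla\ell\|_{H^{-1}}^2}{2\rho}+18\rho\, bJW_J.$$

Now multiply (3.4) by $k/b$, sum over all $t$, add (3.3) for $k=1,\dots,J$, and divide by $W_J$. Since $\bar x_J=W_J^{-1}\sum_kkz_k$ and $\bar g$ is convex,

$$\begin{aligned}&\varphi(\bar x_J)+\langle s,y^+-\bar x_J\rangle+\bar g(y^+)-\ell^+(v)-\bar g(v)\\&\qquad\le\frac{9\eta}{2W_J}+Jh_1^{1+\nu}+\frac{\|s-\nabla\ell\|_{H^{-1}}^2}{2\rho bW_J}+18\rho J.\end{aligned}$$

The left side is at least $\Delta$, because $s\in\partial\varphi(y^+)$ and $v$ minimizes $\ell^++\bar g$. On the right side, the first two terms sum to at most $1297J^{-(1+3\nu)/2}$, and the fourth is at most $6480h_2^{1+\nu}$. By (3.2), the third is at most $(e+h_2^{1+\nu})/10$, where

$$e=\varphi(y^+)-\ell(y^+)\le\Phi(y^+)-\min(\ell+\bar g)\le\Delta+\delta(\ell).$$

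Thus $\Delta\le(\Delta+\delta(\ell))/10+6481\,\epsilon(J,b)$, which proves the claim. ∎

**Proposition 3.2.** *Algorithm 2 makes at most $R+3\Omega_\kappa(A)$ attempts. Each uses at most $6J$ FO calls and $4Jb$ LMO calls. In the original units, and with $C_0:=14000$,*

$$p(w_R)-p^*\le4C_0\,\kappa^{1+\nu}MD^{1+\nu}R^{-\nu}\,\epsilon(J,b).$$

*Proof.* The number of attempts follows from Lemma 3.1. A stage with parameter $J'$ uses $2J'+1$ FO calls and $J'b+1$ LMO calls. Summing over the stages, and adding one FO call for the initial minorant, gives the cost of an attempt.

Consider a successful attempt. Its initial minorant satisfies $\delta(\ell)\le1$ by (3.1). Also, $\epsilon(J'/2,b)\le4\epsilon(J',b)$. Iterating Proposition 3.1 gives

$$\Phi(y^+)-\Phi^*\le9^{-1-\log_2J}+7300\,\epsilon(J,b)\sum_{j\ge0}(4/9)^j\le C_0\,\epsilon(J,b)=:\epsilon_0.$$

Let $y^*$ solve (P). By the convexity of $g$ and $F$,

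$$\begin{aligned}p(w_i)&\le(1-\theta_i)g(w_{i-1})+\theta_i^{1+\nu}\big(\Phi(y^*)+\epsilon_0\big)\\&\le(1-\theta_i)p(w_{i-1})+\theta_ip^*+\theta_i^{1+\nu}\epsilon_0.\end{aligned}$$

Subtract $p^*$, multiply by $W_i$ and telescope. This yields

$$p(w_R)-p^*\le\frac{\epsilon_0}{W_R}\sum_{i=1}^Ri\,\theta_i^\nu\le4\epsilon_0R^{-\nu}.\tag{3.5}$$

Undoing the normalization completes the proof. ∎

**Remark 3.1 (The FW method).** Replace Step 2 of Algorithm 2 by one LMO call at a subgradient of $F$ at $w_{i-1}$. The result is the FW method. By (3.1), this call solves the subproblem to accuracy $\epsilon_0=1$. No test is needed, so we may take $G=A^\top A$ and omit the factor $\kappa^{1+\nu}$. Then (3.5) gives the known bound $p(w_R)-p^*\le4MD^{1+\nu}R^{-\nu}$.

**Theorem 3.1.** *Let $\nu\in[0,1]$, $\kappa,\Omega\ge1$ and $N,T\ge1$. There is a deterministic active-hull method that, on every instance in $\mathcal P(\kappa,\Omega)$, makes at most $N$ FO calls and $T$ LMO calls and guarantees*

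$$p(\hat y)-p^*\lesssim MD^{1+\nu}\min\{U,\ K^{-\nu}\}.$$

*Proof.* Remark 3.1 gives the bound $K^{-\nu}$, so it remains to attain $U$. Let $R:=\lceil\Omega\rceil$. If $K<24R$, then $U\gtrsim K^{-\nu}$, and FW suffices.

Otherwise, let $J$ be the largest power of two with $24RJ\le K$, and let $b:=\lfloor T/(16RJ)\rfloor\ge1$. Algorithm 2 makes at most $4R$ attempts, so it respects both budgets. Moreover, $J\ge K/(48R)$ and $Jb\ge T/(32R)$. Proposition 3.2 gives

$$\frac{p(w_R)-p^*}{MD^{1+\nu}}\lesssim\kappa^{1+\nu}R^{-\nu}\Big[(R/K)^{\frac{1+3\nu}2}+(R/T)^{\frac{1+\nu}2}\Big].$$

If $K=N$, the right side is of order $U$. If $K=T$, the second term in the bracket dominates, and the right side is of order $U_{\rm LMO}$. ∎

**Remark 3.2.** The matrices $H-I$ and $H^{-1}-I$ have rank at most $3\Omega$, so they can be stored and applied in $O(n\Omega)$ space and time. The update of $x_t$ is a linear step followed by a radial projection. In particular, the method needs neither $n\times n$ matrices nor projections onto $\operatorname{dom}g$.

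## 4 Searching for the Parameter $\Omega$

One rarely knows $\Omega_\kappa(A)$ when $A$ is hidden. However, the accuracy in Proposition 3.2 does not depend on this quantity. Only the number of failures does, and failures are observed. This suggests a doubling search.

---

**Algorithm 3: Doubling search**

**Input:** $M,D,\nu$, the accuracy $\varepsilon$, and any $\kappa\ge1$.

**For** $R=1,2,4,\dots$:

1. If $R^\nu\ge4/\bar\varepsilon$, run $R$ steps of FW and return the result.
2. Put $X:=8C_0\kappa^{1+\nu}R^{-\nu}/\bar\varepsilon$. Let $J$ be the least power of two with $J\ge X^{2/(1+3\nu)}$, and let $b:=\lceil X^{2/(1+\nu)}/J\rceil$.
3. Run Algorithm 2 with $(R,J,b)$, abandoning it once more than $3R$ tests have failed. If it finishes, return its output.

---

**Theorem 4.1.** *Let $\Omega:=\max\{1,\Omega_\kappa(A)\}$. Algorithm 3 returns a point with gap at most $\varepsilon$. Its number of FO calls is at most an absolute constant times the first bound in (1.3). Its number of LMO calls is at most the second bound in (1.3), multiplied by a constant depending only on $\nu$ if $\nu<1$, and by $O(\ln(2\Omega))$ if $\nu=1$.*

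*Proof.* In Step 2 we have $\epsilon(J,b)\le2/X$. So the accuracy follows from Proposition 3.2 and Remark 3.1. By Lemma 3.1, no run with $R\ge\Omega$ is abandoned. Hence $R\le2\Omega$ throughout.

Whenever Step 2 is reached, $X\ge1$. Thus $J\le2X^{2/(1+3\nu)}$ and $Jb\le3X^{2/(1+\nu)}$. A run makes $O(R)$ attempts, so its FO and LMO costs are, respectively,

$$O\Big((\kappa^2R)^{\frac{1+\nu}{1+3\nu}}\,\bar\varepsilon^{-\frac2{1+3\nu}}\Big)\qquad\text{and}\qquad O\Big(\kappa^2R^{\frac{1-\nu}{1+\nu}}\,\bar\varepsilon^{-\frac2{1+\nu}}\Big).$$

Both expressions are at least of order $R$, and Step 1 never applies at $R=1$. So the cost of a final FW run is absorbed by the bound for the preceding round. Summing over the powers of two $R\le2\Omega$ completes the proof. ∎

**Remark 4.1 (Operators with a kernel).** Let $A$ be arbitrary, and suppose that $\operatorname{dom}g$ has Euclidean diameter at most a known $D'$. Write $F=\tilde f\circ\tilde A$, where

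$$\tilde Ay:=\big((D'/D)Ay,\ y\big),\qquad\tilde f(x,x'):=f\big((D/D')x\big).$$

This changes $MD^{1+\nu}$ by a factor of at most $2$. The operator $\tilde A$ is injective, and

$$\Omega_1(\tilde A)=\tfrac12\ln\det\big(I+(D'/D)^2A^\top A\big).$$

So Theorems 3.1 and 4.1 apply to every linear operator, with $\kappa=1$ and with $\Omega$ the larger of $1$ and this log-determinant.
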